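\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Hh}{\mathcal H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\estd}{\operatorname{err}_{\rm std}}
\newcommand{\egen}{\operatorname{err}_{\rm gen}}

\title{Nearest-Neighbor Retrieval by Low-Rank Attention:\\
\large Sharp Head Counts, a Threshold, and the Limiting Error Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How many low-rank attention heads does it take to replace one head of full
rank? We consider a layer of $H$ heads of rank $r$ that must return the
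nearest of $N$ independent uniform keys on the unit sphere of $\R^d$.
Amsel, Yehudai and Bruna (ICLR 2025) proved lower bounds for two orthogonal
keys. They left open longer contexts, independent keys, and the tightness of
their bounds.

We determine the optimal error. Let $N\to\infty$, $r\ge2$, $r+\log N=o(d)$
and $H=(d/(r+\log N))^{(\kappa+o(1))\log N}$. Then the least mean squared
error tends to an explicit function $\mathcal E(\kappa)$. For $\kappa\le1/2$
this limit is one, the error of the zero output. It then decreases strictly,
with $\mathcal E(\kappa)\sim2/(\pi\sqrt\kappa)$. The lower bound allows
arbitrary weights and attention rules, and ordinary softmax heads attain it.

For finite $N\ge2$, small error $\varepsilon$, and ranks from two up to any
fixed fraction of $d$, the logarithm of the required number of heads is of
order $k\log(2d/(r+k))$, where $k=\varepsilon^{-2}\log N\le cd$. For two keys
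this closes the gap between the known exponents $1/\varepsilon$ and
$1/\varepsilon^2$. We also prove the conjecture of Amsel et al.\ that their
exponential separation holds without a bound on the weights.
\end{abstract}

\section{Introduction}

One attention head of full rank can return the key nearest to its query,
however long the context is. A head of rank $r$ scores each key from only $r$
of its coordinates. With two keys this is still useful: the head picks the
right one slightly more often than a coin would, and many such heads can be
added. With $N$ keys, the winner changes as soon as the query turns through
an angle of about $(\log N)^{-1/2}$, and a low-rank head almost never finds
it. We ask how many heads make up for this loss.

The problem is due to Amsel, Yehudai and Bruna~\cite{ayb}. For two orthogonal
keys and rank one, they show that squared error $\varepsilon$ requires about
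$d^{1/(4\varepsilon)}$ heads, and they give an upper bound of about
$d^{2/\varepsilon^2}$. Their Section~4 leaves open the tightness of the lower
bound and its extension to independent keys and to $N>2$. Their Section~5
conjectures that a second, exponential lower bound holds for unbounded
weights. We answer these questions. The context length turns out to enter the
\emph{exponent} of the head count, and for long contexts the whole trade-off
between heads and error has an explicit limit.

Our starting point is an idea of Yang~\cite{yang}, who measures the noise in
a pooled attention output by the probability that two queries select the same
key. We use that probability, as a function of the angle between the queries,
to compute the harmonic spectrum of a full-rank head. We then show that a
low-rank layer can reproduce this spectrum up to a degree set by its number
of heads, and no further.

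\paragraph{Organization.} We first state the long-context limit.
Section~\ref{sec:finite} gives the bounds at finite length, and
Section~\ref{sec:why} presents the two results behind all of them.
Section~\ref{sec:related} covers earlier work and limitations. The appendices
contain the proofs.

\paragraph{Model.}
Let $d\ge3$, $N\ge2$ and $L=\log N$, with natural logarithms. The columns
$x_1,\ldots,x_N$ of $X$ are the keys. Unless stated otherwise they are
independent and uniform on $\Sp^{d-1}$. We also consider the
\emph{orthonormal pair} of \cite{ayb}, which consists of the first two
columns of a Haar orthogonal matrix. The query $y$ is uniform on $\Sp^{d-1}$
and independent of $X$. The target is the nearest key,
\[
 \Psi_X(y)=x_{J(y)},\qquad J(y)=\operatorname*{arg\,max}_j\ip{x_j}{y}.
\]
A \emph{standard layer} with $H\ge1$ heads of rank $r$ computes
\[
 F(X,y)=\sum_{h=1}^H V_hX\operatorname{softmax}(X^\top A_hy),
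\]
where all $A_h,V_h\in\R^{d\times d}$ have rank at most $r$. Following
\cite{ayb}, a \emph{generalized layer} computes
\[
 F(X,y)=\sum_{h=1}^H V_hX\,w_h(K_h^\top X,y).
\]
Here $K_h\in\R^{d\times r}$, the matrices $V_h$ are unrestricted, and each
$w_h$ is any measurable map into the probability vectors on $N$ points. This
class includes the standard layers, as well as biases and nonlinear scores.
Write $\estd(H)$ and $\egen(H)$ for the infimum of
$\E\norm{\Psi_X(y)-F(X,y)}^2$ over the two classes. The zero layer has error
one, so $\egen(H)\le\estd(H)\le1$.

Let $\zeta_1,\zeta_2,\ldots$ be independent standard Cauchy variables, put
$Y_j=(1+\zeta_j^2)/2$, and define
\begin{equation}\label{eq:curve}
 \mathcal E(\kappa)=1-\sum_{1\le m<2\kappa}\frac1{2(m-1)!}\,
 \E\!\left[Y_1\left|\Gamma\!\left(\frac{m+\ii(\zeta_1+\cdots+\zeta_m)}2\right)\right|^2
 \ind\{Y_1+\cdots+Y_m\le\kappa\}\right],
\end{equation}
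with $\mathcal E(\infty)=0$.

\begin{theorem}[The limiting error curve]\label{thm:curve}
Let $N,d\to\infty$ with $r\ge2$ and $r+\log N=o(d)$. If
\[
 \frac{\log H}{\log N\cdot\log\bigl(d/(r+\log N)\bigr)}\longrightarrow\kappa\in[0,\infty],
\]
then both $\estd(H)$ and $\egen(H)$ tend to $\mathcal E(\kappa)$. The
function $\mathcal E$ is continuous, equals one on $[0,1/2]$, and is strictly
decreasing on $[1/2,\infty)$. Moreover,
\[
 \mathcal E(\kappa)=1-\frac1\pi\arctan\sinh\!\Big(\frac\pi2\sqrt{2\kappa-1}\Big)
 \quad(\tfrac12\le\kappa\le1),\qquad
 \mathcal E(\kappa)\sim\frac2{\pi\sqrt\kappa}\quad(\kappa\to\infty).
\]
\end{theorem}

Take, for instance, $N=d$ and a fixed rank $r\ge2$. A layer with
$d^{0.49\log d}$ heads is asymptotically no better than the zero output,
while $d^{\log d}$ heads reach error $\mathcal E(1)\approx0.63$. If
$r\le d^{0.99}$, polynomially many heads have error tending to one even when
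$N$ diverges arbitrarily slowly. The theorem also shows that, on this scale,
nothing is gained by replacing the softmax with another attention rule or by
allowing values of full rank.

\section{When the context is short or the rank is high}\label{sec:finite}

Let $H_*(\varepsilon)$ be the least $H$ for which the optimal error is at
most $\varepsilon$. The next result holds for either class of layers.

\begin{theorem}[The order of the exponent]\label{thm:order}
For each $\delta\in(0,1)$ there are $c,C>0$ with the following property.
Suppose that $2\le r\le(1-\delta)d$, $0<\varepsilon\le c$ and
$k_*=\varepsilon^{-2}\log N\le cd$. Then, for independent keys and for the
orthonormal pair,
\[
 c\,k_*\log\frac{2d}{r+k_*}\ \le\ \log H_*(\varepsilon)\ \le\
 C\,k_*\log\frac{2d}{r+k_*}.
\]
The lower bound also holds for $r=1$.
\end{theorem}

For two keys, rank one and fixed small $\varepsilon$, the lower bound is
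$d^{\Omega(1/\varepsilon^2)}$. Thus it is the upper bound of \cite{ayb} that
has the right exponent, up to a constant factor. At the other end of the
range, $\log N$ is a small multiple of $d$. A small constant error then
requires $e^{\Theta(d)}$ heads, even at rank $0.99d$.

\begin{theorem}[Exponential separation with unbounded weights]\label{thm:weights}
There is an absolute constant $c>0$ such that, for the orthonormal pair and
every rank $r\ge1$,
\[
 H\le\frac{e^{(d-r)/2}}{10d}\quad\Longrightarrow\quad \egen(H)\ge\frac c{\sqrt d}.
\]
\end{theorem}

Section~5 of \cite{ayb} scales the orthonormal pair by $d^2$ and draws
$y\sim\mathcal N(0,I_d)$. It shows that, for some biases $b_1,b_2$ added to
the two squared distances, every generalized layer with
\[
 H\max_h\norm{V_h}\le e^{c'(d-r)}/(C'd^2)
\]
has squared error above $1/20$. The authors conjecture that the factor
$\max_h\norm{V_h}$ can be removed. Theorem~\ref{thm:weights} proves this,
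with $b_1=b_2=0$ and $c'=1/2$. Indeed, conditioning on $\norm y$ and
rescaling turns such a layer into a generalized layer in our model, so its
error is at least $cd^{7/2}$. This exceeds $1/20$ in all but finitely many
dimensions, and those are excluded by taking $C'$ large.

\section{Why the context length enters the exponent}\label{sec:why}

Expand each coordinate of $y\mapsto\Psi_X(y)$ in spherical harmonics, and let
$\Psi_{X,\ell}$ be the part of degree $\ell$. Put
\[
 W_\ell=\E\norm{\Psi_{X,\ell}(y)}^2,\qquad T(k)=\sum_{\ell>k}W_\ell .
\]
The weights $W_\ell$ sum to one. The tail $T(k)$ is the error of the best
polynomial of degree $k$ in the query, with coefficients that may depend on
the keys. From now on, constants are absolute unless stated otherwise.

\begin{theorem}[Heads and degree]\label{thm:degree}
Let the keys be unit vectors whose joint law is invariant under
$X\mapsto RX$ for every orthogonal $R$. Let $k\ge1$ be an integer and
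$\lambda=(r+k)/d$.
\begin{enumerate}
\item For every integer $p\ge1$,
\begin{equation}\label{eq:lower}
 \egen(H)\ge T(k)\left[1-H\Big\lceil\frac dp\Big\rceil
 \Big(\frac{r+2p+k}{d+k-1}\Big)^{k+1}\right].
\end{equation}
If $\lambda\le1$, the choice $p=r+k$ gives
\begin{equation}\label{eq:lower-simple}
 \egen(H)\ge T(k)\bigl[1-6H(3\lambda)^k\bigr].
\end{equation}
\item There are $c_0,C>0$ such that, if $r\ge2$ and $\lambda\le c_0$,
\begin{equation}\label{eq:upper}
 \estd(H)\le(1+C\sqrt\lambda)\,T(k)+\frac{(C/\lambda)^{k+1}}H .
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Lower bound.} Rotate all keys together, and view the output as a
function of the rotation. After its value matrix is split into blocks, a head
is unchanged by every rotation that fixes a certain small subspace. In degree
$k$, it can therefore reach only a fraction of about $\lambda^k$ of the
harmonics. These harmonics do not depend on the query, whereas the target
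moves through all harmonics evenly as the query varies. Since the argument
only counts dimensions, the size of the weights plays no role.

\paragraph{Upper bound.} A hardmax head with score matrix $A$ answers the
query $Ay$ instead of $y$. Let $A$ project onto a random subspace of
dimension $r$ and rotate within it. On average, the head then multiplies each
degree of the target by a small number. A signed combination of $2k+1$
rotation angles restores the degrees up to $k$ and suppresses the others.
Sampling this combination costs about $\lambda^{-k}$ heads.

\paragraph{Two queries.} It remains to locate the spectrum. For unit queries
$y,y'$ at angle $\theta$,
\begin{equation}\label{eq:stability}
 S(\theta):=\E\ip{\Psi_X(y)}{\Psi_X(y')}=\sum_\ell W_\ell P_\ell(\cos\theta),
\end{equation}
where $P_\ell$ is the Gegenbauer polynomial for $\Sp^{d-1}$ with
$P_\ell(1)=1$. Distinct keys are almost orthogonal, so $S(\theta)$ is close
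to the probability that the two queries select the same key. In high
dimension and at the relevant angles, $P_\ell(\cos\theta)$ is close to
$e^{-\ell\theta^2/2}$. The agreement probability is therefore essentially the
Laplace transform of the degree.

\begin{theorem}[The degree of the nearest-neighbor map]\label{thm:spectrum}
\leavevmode
\begin{enumerate}
\item There are constants $0<c_1\le1\le C_1$ such that, if $L\le c_1d$ and
$L\le k\le d$,
\[
 c_1\sqrt{L/k}\le T(k)\le C_1\sqrt{L/k}.
\]
For the orthonormal pair, this holds for all $d\ge3$ and $1\le k\le d$.
\item If $N\to\infty$, $L=o(d)$ and $k/L\to a\in(0,\infty)$, then
$T(k)\to\mathcal E(a)$.
\end{enumerate}
\end{theorem}

Both ends of the curve correspond to estimates used in \cite{yang}. For
Gaussian keys, hypercontractivity bounds the agreement probability by
$N^{-\tan^2(\theta/2)}$, which tends to $e^{-t/2}$ when $\theta^2=2t/L$. A
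random variable whose Laplace transform is at most $e^{-t/2}$ is at least
$1/2$, and this is the threshold. At much smaller angles, the probability of
disagreement is proportional to $\theta$ times the number of extreme keys in
the plane of the two queries. That number has order $\sqrt L$, which produces
the tail $\sqrt{L/k}$.

\section{Related work and scope}\label{sec:related}

The target, the generalized layers and the use of spherical harmonics come
from Amsel et al.~\cite{ayb}. Their proof reduces two keys to the single
vector $x_1-x_2$ and counts the harmonics available to a head. We carry out
this count on the orthogonal group, which allows any number of keys. Their
weight-free exponential bound is of order $2^{d-(r+1)\log_2(2d/r)}$, which is
trivial for $r\ge d/2$; Theorem~\ref{thm:weights} covers those ranks too.
Related dimension counts appear in depth separation~\cite{daniely} and in
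lower bounds for kernel methods~\cite{kms}. The upper bound in \cite{ayb}
treats rank-one heads as random features with independent key and query
directions. Ours ties the two directions together, so that the number of
heads matches the lower bound. Its last step is Maurey's sampling
argument~\cite{pisier}.

Yang~\cite{yang} studies the statistical error of a single head in fixed
dimension. We use that paper's two-query viewpoint, its hypercontractive
bound, and its limit for the agreement probability. The limit rests on work
of H\"usler and Reiss~\cite{hr} and equals the Brown--Resnick concurrence
probability of Dombry et al.~\cite{drs}. The exponent $\tan^2(\theta/2)$ also
governs cross-polytope hashing~\cite{lsh}. Passing from noise stability to
degree is standard in the analysis of Boolean functions~\cite{od}, and degree
$O(\log N)$ is known to suffice for intersections of $N$ halfspaces at fixed
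accuracy under the Gaussian law~\cite{kos}. The order $\sqrt{\log N}$ for the
number of vertices of a Gaussian polygon goes back to R\'enyi and
Sulanke~\cite{rs}. The new steps are the two-sided relation between heads and
degree, the limit law of the degree, and its explicit
form~\eqref{eq:curve}.

Other limitations caused by small rank appear in \cite{bhoj,sht}. More
recently, Opazo~\cite{opazo} bounds the feature rank of nonnegative kernel
attention, and Yu et al.~\cite{infoflow} discuss the number of heads needed
for several simultaneous retrievals. These results concern different models
or targets. We know of no earlier lower bound for the present problem whose
exponent grows with the context length.

\paragraph{Scope.} We treat one layer whose heads are added, with no
feedforward network after it. The separate conjecture of \cite{ayb} about
deeper transformers is not addressed. Our construction needs $r\ge2$, so for
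rank one we prove only lower bounds. It also uses large weights, and we make
no claim that training finds it. When $r$ or $\log N$ is proportional to $d$,
we determine the exponent only up to a constant factor.

\begingroup
\footnotesize
\small
\noindent\textbf{AI Disclosure Statement.}
This paper was written by Claude, an AI system. No result relies on numerical
computation.
\endgroup

\clearpage
\appendix
\section{Three estimates for Gegenbauer polynomials}

We use the following facts from \cite[Chapter~2]{ah}. Let $\Hh_\ell$ be the
space of real spherical harmonics of degree $\ell$, with the inner product of
the uniform probability measure. Its dimension $n_\ell$ satisfies
\[
 n_\ell\ge\binom{d+\ell-2}{\ell},\qquad
 \sum_{\ell\le k}n_\ell\le\binom{d+k}k .
\]
The polynomials $P_\ell$ are orthogonal for the law of the first coordinate
$y_1$, and $\E P_\ell(y_1)^2=1/n_\ell$. On $[-1,1]$ we have $|P_\ell|\le1$ and
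$|P_\ell'|\le\ell(\ell+d-2)/(d-1)$. Laplace's integral reads
\begin{equation}\label{eq:laplace}
 P_\ell(t)=\E\bigl(t+\ii\xi\sqrt{1-t^2}\bigr)^\ell ,
\end{equation}
where $\xi$ is the first coordinate of a uniform point on $\Sp^{d-2}$. Since
$(2m-1)!!\le m^m$, the coordinate moments satisfy $\E y_1^{2m}\le(m/d)^m$ and
$\E\xi^{2m}\le(m/(d-1))^m$.

Finally, fix $y$, and let $y'$ be a random unit vector whose law is invariant
under the rotations that fix $y$. The Funk--Hecke formula states that
\begin{equation}\label{eq:funk}
 \E f(y')=f(y)\,\E P_\ell(\ip y{y'}),\qquad f\in\Hh_\ell .
\end{equation}
By rotation invariance of the keys, $S(\theta)$ is the same for every pair of
queries at angle $\theta$. Averaging over such pairs and applying
\eqref{eq:funk} gives \eqref{eq:stability}.

\begin{lemma}[Small angles]\label{lem:gegenbauer}
Let $0<\theta\le1$.
\begin{enumerate}
\item If $\ell\le d$, then $1-P_\ell(\cos\theta)\le\ell\theta^2$.
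\item If $\ell\theta^2\ge1$, then $|P_\ell(\cos\theta)|\le7/8$.
\item For every $\ell$, $|P_\ell(\cos\theta)-\cos^\ell\theta|\le C/(d\theta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\ell\le d$ we have $|P_\ell'|\le2\ell$, which gives the first claim.
Put $g(x)=(\cos\theta+\ii x\sin\theta)^\ell$, so that
$|g(x)|=(1-(1-x^2)\sin^2\theta)^{\ell/2}$. If $\ell\theta^2\ge1$, then
$\ell\sin^2\theta\ge2/3$, and hence
$|g(\xi)|\le e^{-(1-\xi^2)/3}\le1-(1-\xi^2)/4$. The second claim follows from
\eqref{eq:laplace} and $\E\xi^2\le1/2$.

For the third claim we may assume $\ell\ge2$. If $|x|\le1/2$, then
\[
 |g''(x)|\le\ell^2\sin^2\theta\,(1-\tfrac34\sin^2\theta)^{(\ell-2)/2}\le C/\theta^2 .
\]
Thus $|g(x)+g(-x)-2g(0)|\le Cx^2/\theta^2$. The same inequality holds for
$1/2<|x|\le1$, because $|g|\le1$ there. Now average over the symmetric
variable $\xi$.
\end{proof}

\section{The lower bound from rotations of the keys}

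This appendix proves part~1 of Theorem~\ref{thm:degree}. Put $m=r+2p$. If
$m\ge d-1$, the bracket in \eqref{eq:lower} is not positive, so assume
$m\le d-2$. Fix a generalized layer $F$.

\paragraph{The symmetry of a head.}
Let $R$ be a Haar orthogonal matrix independent of $(X,y)$. Since $RX$ has
the law of $X$ and $\Psi_{RX}(y)=R\Psi_X(R^\top y)$, the error of $F$ equals
\begin{equation}\label{eq:rotated}
 \E\norm{\Psi_X(R^\top y)-R^\top F(RX,y)}^2 .
\end{equation}
Write $I=\sum_b\Pi_b$ as a sum of $\lceil d/p\rceil$ coordinate projections
of rank at most $p$. Then
\begin{equation}\label{eq:blocks}
 R^\top F(RX,y)=\sum_{h,b}R^\top\Pi_bV_hRX\,w_h(K_h^\top RX,y).
\end{equation}
Choose a subspace $E_{h,b}$ of dimension $m$ that contains the ranges of
$K_h$, $\Pi_b$ and $V_h^\top\Pi_b$. If an orthogonal matrix $U$ fixes
$E_{h,b}$ pointwise, then $K_h^\top U=K_h^\top$, $U^\top\Pi_b=\Pi_b$ and
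$\Pi_bV_hU=\Pi_bV_h$. The term $(h,b)$ of \eqref{eq:blocks} is therefore
unchanged when $R$ is replaced by $UR$.

\paragraph{Counting invariant harmonics.}
For a subspace $E$ of dimension $m$, let $\Hh_\ell^E$ consist of the
harmonics in $\Hh_\ell$ that are invariant under all orthogonal maps fixing
$E$ pointwise. Let $\mathcal P_\ell$ be the space of homogeneous polynomials
of degree $\ell$, and define $\mathcal P_\ell^E$ in the same way. The
invariant polynomials are the polynomials in the $m$ coordinates along $E$
and the squared norm of the component in $E^\perp$. Hence
$\dim\mathcal P_\ell^E=\sum_{0\le j\le\ell/2}\binom{m+\ell-2j-1}{\ell-2j}$.
The decomposition
$\mathcal P_\ell=\Hh_\ell\oplus\norm x^2\mathcal P_{\ell-2}$ commutes with
orthogonal maps, so
\[
 \dim\Hh_\ell^E=\dim\mathcal P_\ell^E-\dim\mathcal P_{\ell-2}^E
 =\binom{m+\ell-1}{\ell}.
\]
Let $\mathcal S_\ell=\sum_{h,b}\Hh_\ell^{E_{h,b}}$. This space depends on
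neither $X$ nor $y$. For $\ell>k$,
\begin{equation}\label{eq:fraction}
 \frac{\dim\mathcal S_\ell}{n_\ell}
 \le H\Big\lceil\frac dp\Big\rceil\prod_{j=0}^{\ell-1}\frac{m+j}{d-1+j}
 \le H\Big\lceil\frac dp\Big\rceil\Big(\frac{m+k}{d+k-1}\Big)^{k+1},
\end{equation}
because the factors increase with $j$ and are at most one.

\paragraph{Fourier coefficients on the group.}
Let $\pi_\ell(R)f=f(R^\top\cdot)$ on $\Hh_\ell$. These representations are
pairwise inequivalent and remain irreducible after complexification. Schur's
orthogonality relations \cite[Chapter~5]{folland} therefore give
\[
 \E_R\ip{\pi_\ell(R)f}{g}\ip{\pi_{\ell'}(R)f'}{g'}
 =\ind\{\ell=\ell'\}\,\ip f{f'}\ip g{g'}/n_\ell .
\]
For a bounded scalar function $G$ of $R$, put
$\widehat G(\ell)=\E_R[G(R)\pi_\ell(R)]$. Bessel's inequality becomes
\begin{equation}\label{eq:bessel}
 \E_RG(R)^2\ge\sum_\ell n_\ell\norm{\widehat G(\ell)}_{\rm HS}^2 .
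\end{equation}
If $G(UR)=G(R)$ for all $R$, then
$\pi_\ell(U)\widehat G(\ell)=\widehat G(\ell)$. Consequently, for fixed $X$
and $y$, the $\ell$th coefficient of any coordinate of \eqref{eq:blocks} has
its range in $\mathcal S_\ell$.

Let $f$ be the corresponding coordinate of $\Psi_X$, with harmonic parts
$f_\ell$. Let $Z_{\ell,y}\in\Hh_\ell$ represent evaluation at $y$. Then
$f(R^\top y)=\sum_\ell\ip{\pi_\ell(R)f_\ell}{Z_{\ell,y}}$ in $L^2(dR)$. By
Schur's relations, the $\ell$th coefficient of this function is the rank-one
map $g\mapsto\ip{f_\ell}gZ_{\ell,y}/n_\ell$.

Apply \eqref{eq:bessel} to the difference of the two coordinates. Compose
each coefficient with the orthogonal projection $\Pi_\ell^\perp$ onto the
complement of $\mathcal S_\ell$ in $\Hh_\ell$. This removes the contribution
of the layer and cannot increase the norm. The mean over $R$ of the squared
difference is thus at least
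\[
 \sum_\ell\norm{f_\ell}^2\,\frac{\norm{\Pi_\ell^\perp Z_{\ell,y}}^2}{n_\ell}.
\]
If $(g_j)$ is an orthonormal basis of that complement, then
$\E_y\norm{\Pi_\ell^\perp Z_{\ell,y}}^2=\sum_j\E_yg_j(y)^2=n_\ell-\dim\mathcal S_\ell$.
Summing over the coordinates and averaging over $X$ bounds \eqref{eq:rotated}
below by $\sum_\ell W_\ell(1-\dim\mathcal S_\ell/n_\ell)$. All terms are
nonnegative. Keeping those with $\ell>k$ and using \eqref{eq:fraction} proves
\eqref{eq:lower}. For $p=r+k\le d$, use $\lceil d/p\rceil\le2/\lambda$ and
$d+k-1\ge d$ to obtain \eqref{eq:lower-simple}.

\section{The matching construction with softmax heads}

We now prove part~2 of Theorem~\ref{thm:degree}. Replacing an odd $r$ by
$r-1$ changes only the constants, so let $r$ be even. We take $c_0$ small
enough that $8k\le d$.

\paragraph{The average of one random head.}
Fix a skew-symmetric orthogonal matrix $\Omega\in\R^{r\times r}$. For
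$u\in[-1,1]$, the matrix $M_u=uI+\sqrt{1-u^2}\,\Omega$ is orthogonal, and
$\ip v{M_uv}=u\norm v^2$. Let $K\in\R^{d\times r}$ be a uniformly random
orthonormal frame, and put
\[
 A=KM_uK^\top,\qquad y'=Ay/\norm{Ay},\qquad \tau=\norm{K^\top y}.
\]
Then $\ip y{y'}=u\tau$, and $\tau^2$ has the beta law with parameters $r/2$
and $(d-r)/2$. Define $\mathcal T_uf(y)=\E_Kf(y')$. When $y$ is uniform, so
is $y'$, and hence $\mathcal T_u$ is a contraction of $L^2(\Sp^{d-1})$. By
\eqref{eq:funk}, it acts on $\Hh_\ell$ as multiplication by
\[
 q_\ell(u)=\E P_\ell(u\tau),
\]
which is a polynomial in $u$ of degree exactly $\ell$.

We need the moments of $\tau$. For $1\le j\le d/2$,
\[
 \Big(\frac{c(r+j)}d\Big)^j\le\E\tau^{2j}=\prod_{i=0}^{j-1}\frac{r+2i}{d+2i}
 \le\Big(\frac{2(r+j)}d\Big)^j,
\]
since the product of the numerators is at least $\max(r^j,2^jj!)$. H\"older's
inequality then gives, for $1\le m\le2k$,
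\begin{equation}\label{eq:tau}
 \E\tau^m\ge\frac{(\E\tau^{2m})^{3/2}}{(\E\tau^{4m})^{1/2}}
 \ge\Big(\frac{c(r+m)}d\Big)^{m/2}.
\end{equation}

\paragraph{Restoring the low degrees.}
Define a linear functional $\Lambda$ on the polynomials of degree at most
$2k$ by $\Lambda(q_\ell)=\ind\{\ell\le k\}$ for $0\le\ell\le2k$. We claim
that
\begin{equation}\label{eq:moments}
 |\Lambda(u^m)|\le(C/\lambda)^{k/2},\qquad 0\le m\le2k .
\end{equation}
Expand $t^m=\sum_{\ell\le m}b_{m\ell}P_\ell(t)$, where
$b_{m\ell}=n_\ell\E[y_1^mP_\ell(y_1)]$. Substituting $t=u\tau$ and averaging
gives $u^m\E\tau^m=\sum_\ell b_{m\ell}q_\ell(u)$. Therefore
\[
 \Lambda(u^m)=\frac{\sum_{\ell\le k}b_{m\ell}}{\E\tau^m}.
\]
For $m\le k$ the numerator is one, as we see by setting $t=1$. Since
$\E\tau^m\ge\E\tau^k$, the claim follows from \eqref{eq:tau}. For
$k<m\le2k$, the Cauchy--Schwarz inequality bounds the numerator in absolute
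value by
\[
 (\E y_1^{2m})^{1/2}\Big(\sum_{\ell\le k}n_\ell\Big)^{1/2}
 \le(m/d)^{m/2}(2ed/k)^{k/2}.
\]
By \eqref{eq:tau}, $|\Lambda(u^m)|\le C^k(d/k)^{k/2}(m/(r+m))^{m/2}$. The
ratio $m/(r+m)$ is at most one and at most $2k/(r+k)$, which proves
\eqref{eq:moments}.

Take the nodes $u_j=j/k$, $-k\le j\le k$, and let $\mathcal L_j$ be their
Lagrange basis polynomials. The absolute values of the coefficients of
$\mathcal L_j$ sum to at most
\[
 \frac{4^kk^{2k}}{(k+j)!\,(k-j)!}\le(2e)^{2k}.
\]
Put $\nu_j=\Lambda(\mathcal L_j)$. Then $\Lambda(q)=\sum_j\nu_jq(u_j)$ for
every polynomial $q$ of degree at most $2k$, and \eqref{eq:moments} gives
\[
 B:=\sum_j|\nu_j|\le(C/\lambda)^{k/2}.
\]
The operator $\mathcal T=\sum_j\nu_j\mathcal T_{u_j}$ multiplies $\Hh_\ell$
by $\mu_\ell=\sum_j\nu_jq_\ell(u_j)$. By construction, $\mu_\ell=1$ for
$\ell\le k$ and $\mu_\ell=0$ for $k<\ell\le2k$.

\paragraph{The high degrees.}
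Let $\ell>2k$. The base in \eqref{eq:laplace} has modulus at most one, so
$|P_\ell(t)|\le\E(t^2+\xi^2)^k$. Hence
$|q_\ell(u)|\le2^k(\E\tau^{2k}+\E\xi^{2k})\le(C\lambda)^k$. Multiplying by
$B$ gives $|\mu_\ell|\le(C\lambda)^{k/2}\le\sqrt{C\lambda}$ when $c_0$ is
small. It follows that
\begin{equation}\label{eq:bias}
 \E\norm{\Psi_X(y)-\mathcal T\Psi_X(y)}^2
 =\sum_{\ell>k}(1-\mu_\ell)^2W_\ell\le(1+C\sqrt\lambda)\,T(k).
\end{equation}

\paragraph{Sampling the heads.}
Draw $j$ with probability $|\nu_j|/B$, draw $K$ independently, and set
$A=KM_{u_j}K^\top$. The random vector
$B\operatorname{sign}(\nu_j)\Psi_X(Ay/\norm{Ay})$ has norm $B$ and mean
$\mathcal T\Psi_X(y)$. The average of $M$ independent copies therefore has
expected error at most \eqref{eq:bias} plus $B^2/M$. Fix a realization that
meets this bound.

For each fixed $A$ we have, almost surely,
\[
 \Psi_X(Ay/\norm{Ay})=\lim_{\beta\to\infty}X\operatorname{softmax}(\beta X^\top Ay),
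\]
because distinct keys tie with probability zero. By bounded convergence,
softmax heads approach the same error. Each sampled head has a scalar value
matrix, which is a sum of $\lceil d/r\rceil$ matrices of rank at most $r$. We
may thus take $M=\lfloor H/\lceil d/r\rceil\rfloor$. If $M\ge1$, then
$M\ge Hr/(4d)$, and $d/r\le2^k/\lambda$ gives $B^2/M\le(C/\lambda)^{k+1}/H$.
If $M=0$, the right side of \eqref{eq:upper} exceeds one and the zero layer
suffices. This proves \eqref{eq:upper}.

\section{Agreement of two queries}\label{app:agreement}

\paragraph{Gaussian scores.}
Consider $N$ independent pairs of standard normal scores with correlation
$\cos\theta$, where $0<\theta\le\pi/2$. Let $\gamma_N(\theta)$ be the
probability that both maxima occur at the same index. As in \cite{yang},
apply Gaussian hypercontractivity to the two events that a given index wins.
Each has probability $1/N$, so
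\begin{equation}\label{eq:hyper}
 \gamma_N(\theta)\le N\cdot N^{-2/(1+\cos\theta)}=N^{-\tan^2(\theta/2)}.
\end{equation}
We also use the following limit, which is the case of equal prefixes in the
last appendix subsection of \cite{yang}; see also \cite{hr} and
\cite[Example~6]{drs}. If $N\to\infty$ and $\theta\sqrt{2L}\to s\in(0,\infty)$,
then
\begin{equation}\label{eq:concurrence}
 \gamma_N(\theta)\longrightarrow\mathcal K(s):=
 \E\,\frac1{\Phi(Z)+e^{s^2/2-sZ}\Phi(s-Z)} .
\end{equation}
Here $Z$ is standard normal, with distribution function $\Phi$ and density
$\varphi$.

\paragraph{From Gaussian to spherical keys.}
Fix a plane, and let $z_j$ be the projection of $x_j$ onto it. Put $n=d-2$.
The points $z_j$ are independent and rotation invariant, with
$\Pp\{\norm{z_j}>t\}=(1-t^2)^{n/2}$. We may therefore write
\[
 z_j=\frac{g_j}{\sqrt n}\,\chi\!\left(\frac{\norm{g_j}^2}n\right),\qquad
 \chi(u)=\sqrt{\frac{1-e^{-u}}u},
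\]
with independent $g_j\sim\mathcal N(0,I_2)$.

\begin{lemma}[The winner is preserved]\label{lem:coupling}
If $L/d\to0$, then for any fixed direction in the plane, the points $z_j$ and
the points $g_j$ have the same maximizing index with probability tending to
one.
\end{lemma}
\begin{proof}
Note that $d\to\infty$. By passing to subsequences, assume that $N$ is
constant or tends to infinity. In the first case $\sqrt n\,z_j\to g_j$, and
ties have probability zero.

In the second case, write $g_j=(a_j,b_j)$ with the first axis along the given
direction. The rescaled spherical score is
$\sigma(a,b)=a\,\chi((a^2+b^2)/n)$. Since $\chi(u)^2=\int_0^1e^{-uv}\,dv$, we
have $-1/4\le(\log\chi)'\le0$. The function
$\sigma(a,0)=\sqrt{n(1-e^{-a^2/n})}$ increases for $a>0$. Its logarithmic
derivative is at least $1/a-a/(2n)$, which is at least $1/(2a)$ when
$a^2\le n$.

Let $M>M'$ be the two largest $a_j$, and let $b$ be the second coordinate of
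the Gaussian winner. Then $b$ is standard normal. With probability tending to
one, $0<M'<M\le\sqrt n$. On this event every other key has spherical score at
most $\sigma(M',0)$, while
\[
 \log\frac{\sigma(M,b)}{\sigma(M',0)}\ge\frac{M-M'}{2M}-\frac{b^2}{4n}.
\]
By the classical limit for Gaussian extremes, $M/\sqrt{2L}\to1$ in
probability and $\sqrt{2L}(M-M')$ converges in law to an exponential
variable. The first term thus has order $1/L$ in probability, and it
dominates the second because $L=o(n)$.
\end{proof}

The standard bound on spherical caps and a union bound also give
\begin{equation}\label{eq:orthogonal}
 \Pp\Big\{\max_{i\ne j}|\ip{x_i}{x_j}|>\eta\Big\}\le N^2e^{-d\eta^2/2}.
\end{equation}

\begin{lemma}[Linear loss of agreement]\label{lem:linear}
If $L\le cd$ for a small enough $c$, then
\[
 1-S(\theta)\le C\theta\sqrt L\quad(0<\theta\le1),\qquad
 1-S(\theta)\ge\theta\sqrt L/40\quad(0<\theta\le L^{-1/2}).
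\]
For the orthonormal pair, both bounds hold in every dimension.
\end{lemma}
\begin{proof}
For the orthonormal pair, $1-S(\theta)$ is the probability that a uniformly
random hyperplane separates the queries, which is $\theta/\pi$. Now let the
keys be independent. Since $L\ge\log2$, a small $c$ forces $d$ to be large.

\emph{Upper bound.} Let $\mathcal V$ be the number of vertices of the convex
hull of the $z_j$. The winner changes $\mathcal V$ times as the query goes
around the unit circle of the plane. Placing an arc of length $\theta$
uniformly on this circle gives
\[
 1-S(\theta)\le2\,\Pp\{J(y)\ne J(y')\}\le\theta\,\E\mathcal V/\pi .
\]
Let $G(t)=\Pp\{y_1>t\}$. Given $z_1$, choose axes so that $z_1=(t,0)$ with
$t>0$. Each of the four open quadrants around $z_1$ has probability at least
$G(t)/2$. If all four contain a point, then $z_1$ is not a vertex. So $z_1$
is a vertex with conditional probability at most $4e^{-(N-1)G(t)/2}$.

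The density of $\norm{z_1}$ is $nt(1-t^2)^{n/2-1}$, and
$-G'(t)\ge c\sqrt n\,(1-t^2)^{(n-1)/2}$. Because $G(t)\le(1-t^2)^{n/2}$, the
ratio of that density to $-G'$ is at most
\[
 C\sqrt{\frac{nt^2}{1-t^2}}\le C\sqrt{n(G^{-2/n}-1)}
 \le C\,G^{-1/n}\sqrt{\log(1/G)}.
\]
Substituting $v=NG(t)$, we obtain
\[
 \E\mathcal V\le CN^{1/n}\int_0^\infty e^{-v/4}v^{-1/n}\sqrt{L+|\log v|}\,dv
 \le C\sqrt L .
\]

\emph{Lower bound.} Let $\mathcal A$ be the event that
$\ip{x_i}{x_j}\le1/2$ for all $i\ne j$. For queries at angle $\theta$, put
$\Delta(\theta)=\Pp(\mathcal A\cap\{J(y)\ne J(y')\})$. Then
$1-S(\theta)\ge\Delta(\theta)/2$. At $\theta_0=L^{-1/2}<\pi/2$, the bound
\eqref{eq:hyper} gives $1-\gamma_N(\theta_0)\ge1-e^{-1/4}>1/5$. By
Lemma~\ref{lem:coupling} and \eqref{eq:orthogonal}, $\Delta(\theta_0)\ge1/10$
when $c$ is small.

Cover an arc of length $\theta_0$ by
$\lceil\theta_0/\theta\rceil\le2\theta_0/\theta$ consecutive arcs of length
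$\theta$. The queries won by a given key form a convex cone. If the ends of
the long arc have different winners, then so do the ends of some short arc.
Hence $\Delta(\theta_0)\le(2\theta_0/\theta)\Delta(\theta)$, as required.
\end{proof}

\paragraph{Part 1 of Theorem~\ref{thm:spectrum}.}
By \eqref{eq:stability}, $1-S(\theta)=\sum_\ell W_\ell(1-P_\ell(\cos\theta))$,
and all terms are nonnegative. Part~2 of Lemma~\ref{lem:gegenbauer} gives,
for every $k\ge1$,
\[
 T(k)\le8\bigl(1-S(k^{-1/2})\bigr)\le C_1\sqrt{L/k}.
\]
In particular, $\sum_{\ell\le k}\ell W_\ell\le\sum_{j=0}^{k-1}T(j)\le C\sqrt{Lk}$.
Now let $L\le k\le d$ and $\theta=\eta/\sqrt k$ with $0<\eta\le1$. Part~1 of
Lemma~\ref{lem:gegenbauer} and Lemma~\ref{lem:linear} give
\[
 \frac\eta{40}\sqrt{L/k}\le1-S(\theta)
 \le\theta^2\sum_{\ell\le k}\ell W_\ell+2T(k)\le C\eta^2\sqrt{L/k}+2T(k).
\]
A small constant $\eta$ yields the lower bound.

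\section{The limiting degree distribution}\label{app:limit}

\paragraph{The Laplace transform.}
Let $N\to\infty$ and $L=o(d)$. Fix $t>0$ and put $\theta=\sqrt{2t/L}$. By
\eqref{eq:orthogonal}, $S(\theta)=\Pp\{J(y)=J(y')\}+o(1)$. By
Lemma~\ref{lem:coupling} and \eqref{eq:concurrence}, this tends to
$\mathcal K(2\sqrt t)$. Since $-L\log\cos\theta\to t$, part~3 of
Lemma~\ref{lem:gegenbauer} shows that
$\sup_\ell|P_\ell(\cos\theta)-e^{-t\ell/L}|\to0$. Thus
\begin{equation}\label{eq:transform}
 \sum_\ell W_\ell\,e^{-t\ell/L}\longrightarrow\mathcal K(2\sqrt t),\qquad t>0 .
\end{equation}

The denominator in \eqref{eq:concurrence} equals one at $s=0$. Its derivative
in $s$ is
\[
 e^{s^2/2-sZ}\{(s-Z)\Phi(s-Z)+\varphi(s-Z)\},
\]
which is positive and, for $s\le1$, at most $Ce^{2|Z|}$. Dominated
convergence and Gaussian integration by parts give
\begin{equation}\label{eq:slope}
 \lim_{s\downarrow0}\frac{1-\mathcal K(s)}s
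 =\E[\varphi(Z)-Z\Phi(-Z)]=2\,\E\varphi(Z)=\frac1{\sqrt\pi}.
\end{equation}

\paragraph{Inversion.}
Put $s=2\sqrt t$ and substitute $x=sZ-s^2/2$ in \eqref{eq:concurrence}. This
gives
\[
 \mathcal K(s)=\int_\R\frac{\varphi(s/2+x/s)}{s\,Q(s,x)}\,dx,\qquad
 Q(s,x)=\Phi\Big(\frac s2+\frac xs\Big)+e^{-x}\Phi\Big(\frac s2-\frac xs\Big).
\]
Since $e^{-x}\varphi(s/2-x/s)=\varphi(s/2+x/s)$, we have
$\partial_sQ=\varphi(s/2+x/s)$. Also $Q(\infty,x)=1+e^{-x}$. Define
\[
 u(t,x)=1-\frac{Q(s,x)}{1+e^{-x}}\in(0,1),\qquad
 v(t,x)=\frac{\varphi(s/2+x/s)}{s(1+e^{-x})}>0 .
\]
Then $u(t,x)=2\int_t^\infty v(t',x)\,dt'$, and monotone convergence gives
\begin{equation}\label{eq:geometric}
 \mathcal K(s)=\int_\R\frac v{1-u}\,dx=\sum_{m\ge1}\int_\R v\,u^{m-1}\,dx .
\end{equation}

Let $\omega(x)=1/(2\cosh(x/2))$. Then $v=\omega(x)e^{-s^2/8}\varphi(x/s)/s$.
Fourier inversion for the normal density yields
\[
 v=\frac{\omega(x)}{4\pi}\int_\R e^{\ii\zeta x/2-t(1+\zeta^2)/2}\,d\zeta
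  =\frac{\omega(x)}2\,\E\bigl[Y_1e^{\ii\zeta_1x/2-tY_1}\bigr],
\]
and integrating in $t$ yields $u=\omega(x)\,\E\,e^{\ii\zeta_1x/2-tY_1}$. The
substitution $p=1/(1+e^{-x})$ turns the remaining integral into a beta
integral: for real $\alpha$,
\[
 \int_\R\omega(x)^me^{\ii\alpha x}\,dx
 =\int_0^1p^{m/2-1+\ii\alpha}(1-p)^{m/2-1-\ii\alpha}\,dp
 =\frac{|\Gamma(m/2+\ii\alpha)|^2}{(m-1)!}.
\]
Insert these formulas in \eqref{eq:geometric}, using an independent Cauchy
variable for each factor. Fubini's theorem applies to each term, because
$Y_1e^{-tY_1}$ is bounded and $\omega^m$ is integrable. We find that
$\mathcal K(2\sqrt t)=\int e^{-ta}\,\mu(da)$ for the positive measure
\[
 \mu(\,\cdot\,)=\sum_{m\ge1}\frac1{2(m-1)!}\,
 \E\!\left[Y_1\left|\Gamma\!\left(\frac{m+\ii(\zeta_1+\cdots+\zeta_m)}2\right)\right|^2
 \ind\{Y_1+\cdots+Y_m\in\,\cdot\,\}\right].
\]
Letting $t\downarrow0$ shows that $\mu$ has mass one. Each $Y_j$ has a
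positive density on $(1/2,\infty)$ and no mass elsewhere. Hence $\mu$ has no
atoms, its support is $[1/2,\infty)$, and
$\mu((\kappa,\infty))=\mathcal E(\kappa)$ as defined in \eqref{eq:curve}. The
continuity theorem for Laplace transforms, applied to \eqref{eq:transform},
now proves part~2 of Theorem~\ref{thm:spectrum}.

\paragraph{The shape of the curve.}
The properties of $\mu$ show that $\mathcal E$ is continuous, equals one on
$[0,1/2]$, and decreases strictly afterwards. For $1/2\le\kappa\le1$ only
$m=1$ contributes. Since $|\Gamma((1+\ii\zeta)/2)|^2=\pi/\cosh(\pi\zeta/2)$,
\[
 1-\mathcal E(\kappa)=\frac14\int_{|\zeta|\le\sqrt{2\kappa-1}}
 \frac{d\zeta}{\cosh(\pi\zeta/2)}
 =\frac1\pi\arctan\sinh\!\Big(\frac\pi2\sqrt{2\kappa-1}\Big).
\]
For the tail we use Karamata's theorem \cite[Corollary~8.1.7]{bgt}: if
$1-\int e^{-ta}\mu(da)\sim b\sqrt t$ as $t\downarrow0$, then
$\mu((\kappa,\infty))\sim b/\sqrt{\pi\kappa}$. By \eqref{eq:slope},
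$b=2/\sqrt\pi$, so $\mathcal E(\kappa)\sim2/(\pi\sqrt\kappa)$.

\section{From degree to head count}

\paragraph{Proof of Theorem~\ref{thm:curve}.}
The properties of $\mathcal E$ were proved in Appendix~\ref{app:limit}. Put
$\Theta=L\log(d/(r+L))$, and note that both factors tend to infinity. Fix
$a\in(0,\infty)$ and take $k=\lceil aL\rceil$. Then $\lambda\to0$, and
$T(k)\to\mathcal E(a)$ by Theorem~\ref{thm:spectrum}. Moreover,
\[
 (3\lambda)^k=e^{-(a+o(1))\Theta},\qquad (C/\lambda)^{k+1}=e^{(a+o(1))\Theta}.
\]
If $a>\kappa$, then \eqref{eq:lower-simple} gives
$\liminf\egen(H)\ge\mathcal E(a)$. If $a<\kappa$, then \eqref{eq:upper} gives
$\limsup\estd(H)\le\mathcal E(a)$. Let $a$ tend to $\kappa$ from each side
and use continuity. For $\kappa=0$ or $\kappa=\infty$, the missing side
follows from $0\le\egen(H)\le\estd(H)\le1$.

\paragraph{Proof of Theorem~\ref{thm:order}.}
Constants here may depend on $\delta$. By taking $c$ small, we may assume
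that $k_*/L$, $k_*$ and $d/k_*$ are as large as needed. In particular, part~1
of Theorem~\ref{thm:spectrum} applies to both choices of $k$ below.

For the lower bound, take $k=\lfloor c_1^2k_*/9\rfloor\le k_*$, so that
$T(k)\ge3\varepsilon$. Suppose that $\egen(H)\le\varepsilon$. The brackets in
\eqref{eq:lower} and \eqref{eq:lower-simple} must then be at most $1/2$. If
$\lambda\le1/9$, this gives
\[
 H\ge(3\lambda)^{-k}/12\ge\lambda^{-k/2}/12 .
\]
Since $\lambda^{-2}\ge2d/(r+k_*)$ and $k$ is large, the claim follows. If
$\lambda>1/9$, then $2d/(r+k_*)\le18$, and it suffices to prove
$\log H\ge ck$. Take $p=\lfloor\delta d/4\rfloor$. Then
$d-1-r-2p\ge\delta d/4$ and $d+k-1\le2d$, so the ratio in \eqref{eq:lower} is
at most $1-\delta/8$. As $\lceil d/p\rceil$ is bounded, we get
$H\ge c\,e^{\delta k/8}$, which suffices for large $k$. Neither case uses
$r\ge2$.

For the upper bound, take $k=\lceil9C_1^2k_*\rceil$, so that
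$T(k)\le\varepsilon/3$. Decrease $c_0$ if necessary so that the first term of
\eqref{eq:upper} is at most $2T(k)$. Use heads of rank
$r'=\min(r,\lfloor c_0d/2\rfloor)\ge2$. Then $r'+k\le c_0d$ and
$r'+k\ge c(r+k_*)$. By \eqref{eq:upper}, $\estd(H)\le\varepsilon$ whenever
\[
 H\ge\frac3\varepsilon\Big(\frac{Cd}{r+k_*}\Big)^{k+1}.
\]
Finally, $\log(3/\varepsilon)\le k_*$ and $2d/(r+k_*)\ge4/3$, so taking
logarithms gives the stated bound.

\paragraph{Proof of Theorem~\ref{thm:weights}.}
Since $H\ge1$, the hypothesis forces $d-r\ge3$. Take $p=1$ and $k=d$ in
\eqref{eq:lower}. The term subtracted in the bracket is
\[
 Hd\Big(1-\frac{d-r-3}{2d-1}\Big)^{d+1}\le Hd\,e^{-(d-r-3)/2}
 \le\frac{e^{3/2}}{10}<\frac12 .
\]
Hence $\egen(H)\ge T(d)/2\ge c/\sqrt d$, by part~1 of
Theorem~\ref{thm:spectrum}.

\end{document}
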